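# The Pareto Regret Frontier for Bandits with Many Contexts

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lattimore (2015) showed that a $K$-armed bandit strategy with regret $B$ against a favoured arm over $n$ rounds must suffer regret of order $Kn/B$ against another arm. If there are $S$ contexts, each with its own bandit, then treating them separately multiplies this price by $S$. I show that it need only be paid once. Against an oblivious adversary, and for $B\le\sqrt{SKn}$, the smallest possible regret against the best policy is, up to universal constants,
$$\min\Big\{n,\ \frac{Kn}{B}+\sqrt{SKn\log\big(e+\sqrt{SKn}/B\big)}\Big\}.$$
The result extends to nested partitions of the contexts. For example, one strategy has regret $O(\sqrt{Kn})$ against the best arm and $O(\sqrt{SKn\log(eS)})$ against the best policy, and the logarithm cannot be removed.

## 1 Introduction

A learner who already has a working strategy may want a particularly small regret against it. With full information this is almost free (Even-Dar et al., 2008; Koolen, 2013). With bandit feedback it is expensive. Lattimore (2015) proved that regret $B$ against one arm forces regret of order $Kn/B$ against another, and that this is tight.

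Now suppose the rounds are divided evenly among $S$ unrelated bandits, such as the markets served by one company, and that only the total regret against the existing strategy is constrained. Giving each market a budget of $B/S$ leads to regret $SKn/B$, and no market can do better on its share. I determine how far this can be improved by managing the markets together. They carry no information about each other, but a profit made in one can pay for exploration in the rest.

The closest work is by Marinov and Zimmert (2021), who study the same trade-off for general policy classes. For $S$ contexts and $B\ge\sqrt{Kn}$ their upper bound is $\tilde O(B+SKn/B)$. They show this is tight when the contexts are chosen *adaptively*. Their lower bounds for non-adaptive environments use other policy classes. The theorem below shows that an oblivious adversary cannot force the factor $S$.

Qian and Wei (2026) use negative regret to fund exploration against an oblivious adversary. They obtain optimal static and dynamic regret when the losses are noiseless and piecewise constant. Cutkosky et al. (2022) show that a favoured action can be cheap in stochastic linear bandits, and Müller et al. (2025) show the same for a favoured mixed strategy with full support. Conservative bandits (Wu et al., 2016) impose a related constraint that must hold at all times.

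In round $t\le n$ the learner sees a context $x_t\in\mathcal X$, chooses $I_t\in\{1,\dots,K\}$ with $K\ge2$, and observes the reward $g_{t,I_t}$. The contexts and the reward vectors $g_t\in[0,1]^K$ are arbitrary, but fixed in advance. Let $\mathcal P_1,\dots,\mathcal P_M$ be partitions of $\mathcal X$, each refining the one before, where $\mathcal P_i$ has $S_i$ cells. The problem above is the case $M=1$.

Let $\Pi_0$ contain only the policy that always plays arm 1. For $i\ge1$ let $\Pi_i$ contain all maps from contexts to arms that are constant on the cells of $\mathcal P_i$. The worst-case regret of a strategy $\pi$ against $\Pi_i$ is
$$R_i^\pi=\sup_{x,g}\ \max_{f\in\Pi_i}\ \mathbb E\sum_{t=1}^n\big(g_{t,f(x_t)}-g_{t,I_t}\big).$$
Define $F_S(0)=n$ and, for $B>0$,
$$F_S(B)=\min\Big\{n,\ B+\frac{Kn}{B}+\sqrt{SKn\log\big(e+\sqrt{SKn}/B\big)}\Big\}.$$

> **Theorem.** There are universal constants $c,C>0$ such that:
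>
> **Lower bound:** every strategy $\pi$ has $R_i^\pi\ge cF_{S_i}(R_0^\pi)$ for all $i\ge1$.
>
> **Upper bound:** for every $B>0$ some strategy $\pi$ has $R_0^\pi\le B$ and $R_i^\pi\le CM^2F_{S_i}(B)$ for all $i\ge1$.

For any fixed number of partitions this determines the whole frontier up to constant factors.

## 2 Preliminaries

I write $a\lesssim b$ if $a$ is at most a universal constant times $b$, and $a_+=\max\{a,0\}$. The classes are nested, so $0\le R_0^\pi\le R_i^\pi\le n$.

I use one published regret bound. Tsallis-INF does not need to know the horizon, and after $m$ rounds its expected regret against any fixed arm is at most $4\sqrt{Km}+1$, even if the adversary is adaptive and randomised (Zimmert and Seldin, 2021, Theorem 1). By Cauchy–Schwarz, running one copy in each of $S$ cells on a fixed sequence of at most $n$ contexts gives regret at most
$$5\sqrt{SKn}.\tag{1}$$

Next, let $h\ge K$ and $V=\sqrt{Kh}$. Let $N_u$ be a martingale started at zero with at most $h$ increments, each of magnitude at most $3K$ and conditional variance at most $2K$. Then
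$$\mathbb P\{\max_u|N_u|\ge x\}\le3e^{-x/(3V)}.\tag{2}$$
Indeed, $e^y\le1+y+y^2$ for $|y|\le1$, so $\exp(\pm N_u/(3V)-2Ku/(9V^2))$ are supermartingales. Apply the maximal inequality and note that $2e^{2/9}\le3$.

Finally, for $a,b>0$,
$$(1-e^{-a})(1-e^{-b})\ge1-e^{-\min\{a,b,ab\}/4}.\tag{3}$$
To see this, let $x=\min\{a,b,ab\}$. If $x\le1$, then $x=\min\{a,1\}\min\{b,1\}$ and the left side is at least $(1-1/e)^2x\ge x/4$. If $x>1$, then it is at least $1-2e^{-x}\ge1-e^{-x/4}$.

## 3 Understanding the Frontier

In this section I suppress the minimum with $n$. For $S=1$ the function $F_S(B)$ has order $B+Kn/B$, which is Lattimore's trade-off. For large $S$ a new regime appears. Writing $\rho=\sqrt{SKn}$ for the minimax regret,
$$F_S(B)\asymp\rho\sqrt{\log(e+\rho/B)}\qquad\text{whenever }\rho/S\le B\le\rho.$$
Throughout this range favouritism costs only the square root of a logarithm, as it does with full information. At the lower end, the total regret against the favoured arm is $\sqrt{Kn/S}$, which is the cost of learning in just one of $S$ equally frequent contexts. Separate treatment would then give regret $S\rho$, while the optimum is $\rho\sqrt{\log(eS)}$.

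**Whether to use the context.** Take $M=2$, $S_1=1$, $S_2=S$ and $B=\sqrt{Kn}$. The regret is $O(\sqrt{Kn})$ against the best arm and $O(\sqrt{SKn\log(eS)})$ against the best policy. By the lower bound, no strategy with the first guarantee can improve the second. For an adaptive adversary and $K\ge3$ the second must be $\Omega(S\sqrt{Kn})$ (Marinov and Zimmert, 2021, Theorem 3).

**Model selection.** One may discard partitions with more than $n$ cells and keep only the finest in each dyadic range of sizes, so that $M\le1+\log_2n$. Taking $B=\sqrt{Kn}$ then gives regret $\tilde O(\sqrt{S_iKn})$ against every $\Pi_i$ simultaneously. This is the guarantee asked for by Foster et al. (2020). It is impossible for general policy classes (Marinov and Zimmert, 2021), but holds for nested partitions.

**Unknown smoothness.** Let $\mathcal X=[0,1]^d$, partitioned into dyadic cubes, and suppose the rewards are stochastic with $\beta$-Hölder means for some $\beta\in(0,1]$. Cubes of side $\eta$ have approximation error $O(n\eta^\beta)$. Optimising $\eta$ shows that the same strategy has regret $\tilde O(K^{\beta/(2\beta+d)}n^{(\beta+d)/(2\beta+d)})$ without knowing $\beta$. The impossibility result of Gur et al. (2022) concerns the faster rates available under a margin condition, which is not assumed here.

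### Assumptions

The upper bound covers stochastic contexts and bounded stochastic rewards, by conditioning on their realisations. For $S_i\ge2$ the lower bound needs only stationary Bernoulli rewards, provided the order of the contexts is unknown. The two settings therefore have the same frontier. Obliviousness cannot be dropped, by the adaptive lower bound quoted above.

## 4 Lower Bounds

The logarithm appears because exploration must be financed by past profit. Profit in turn requires past exploration, so the amount of exploration can grow at most exponentially.

**Theorem 1.** *Every strategy $\pi$ satisfies $F_{S_i}(R_0^\pi)\lesssim R_i^\pi$ for all $i\ge1$.*

The proof uses one inequality for ordinary bandits, a variant of the change of measure of Auer et al. (2002). Fix $\Delta\in(0,1/4]$. In the Bernoulli bandit of type 1, arm 1 has mean $1/2$ and all other arms have mean $1/2-\Delta$. Type $j\ge2$ differs only in that arm $j$ has mean $1/2+\Delta$. Let $T_j(t)$ count the plays of arm $j$ in the first $t$ rounds. For any randomised strategy put
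$$u(t)=\sum_{j\ge2}\mathbb E_1T_j(t),\qquad v(t)=\frac1{K-1}\sum_{j\ge2}\mathbb E_jT_j(t),\qquad\kappa=\frac{32\Delta^2}{K-1}.$$

**Lemma 2.** $v(t)\le2u(t)+\kappa\sum_{s<t}u(s)$.

*Proof.* For probability measures $P,Q$ and an event $A$, the triangle inequality gives
$$\sqrt{Q(A)}\le\sqrt{P(A)}+\|\sqrt{dP}-\sqrt{dQ}\|_2.$$
The square of the last term is at most $\mathrm{KL}(P,Q)$, so $Q(A)\le2P(A)+2\mathrm{KL}(P,Q)$. The divergence between the two laws of arm $j$ is $2\Delta\log\frac{1+2\Delta}{1-2\Delta}\le16\Delta^2$. By the chain rule,
$$\mathbb P_j\{I_s=j\}\le2\mathbb P_1\{I_s=j\}+32\Delta^2\,\mathbb E_1T_j(s-1).$$
Sum over $s\le t$ and average over $j\ge2$. ∎

*Proof of Theorem 1.* Write $B=R_0^\pi$ and $R=R_i^\pi\ge B$. Let $S=\min\{S_i,n\}$, so that $F_S=F_{S_i}$, and let $\rho=\sqrt{SKn}$.

*Step 1: the term $Kn/B$.* This is Lattimore's construction. Use one context in all rounds. Then $B\ge\Delta u(n)$, and Lemma 2 gives
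$$R\ge\Delta(n-v(n))\ge\Delta n-2B-\kappa nB.$$
With $\Delta=\min\{1/4,(K-1)/(64B)\}$ the last term is at most $\Delta n/2$, so $\Delta n/2\le3R$. Hence $\min\{n,Kn/B\}\lesssim R$. This also settles the case $B=0$.

*Step 2: the term $\rho$.* Choose $S'=\lceil S/2\rceil$ contexts from different cells. Independently give each context type 1 with probability $3/4$, and otherwise a uniformly random type $j\ge2$. Present these contexts in $m=\lfloor n/S'\rfloor$ complete sweeps, and make all later rewards zero. Note that $S'm\ge n/2$ and $m\le2n/S$.

Within one context the learner acts as a randomised bandit strategy, since the other contexts can be simulated. From now on let $u$ and $v$ be summed over the contexts. Lemma 2 still holds. Comparing with the policy that plays the best arm of each type gives
$$R\ge\frac\Delta4\big(3u(m)+S'm-v(m)\big).\tag{4}$$
Take $\Delta=\min\{1/4,\sqrt{(K-1)/(32m)}\}$. Then $\kappa m\le1$, so $v(m)\le3u(m)$ and $R\ge\Delta n/8$. Hence $\min\{n,\rho\}\lesssim R$. If $\rho\ge n$ the proof is finished, so assume from now on that $\rho\lesssim R$.

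*Step 3: the logarithm.* Keep the same construction with a general $\Delta$. The adversary could instead make all rewards zero after any sweep $t\le m$. The regret against arm 1 must therefore satisfy
$$\frac\Delta4\big(3u(t)-v(t)\big)\le B\qquad\text{for every }t\le m.$$
Let $w(t)=4B/\Delta+\kappa\sum_{s<t}u(s)$. The last display and Lemma 2 give $u(t)\le w(t)$. Thus $w(t+1)\le(1+\kappa)w(t)$, and
$$v(m)\le3w(m)\le\frac{12B}{\Delta}e^{\kappa m}.$$
Substituting into (4) gives $\Delta n/8\le R+3Be^{\kappa m}$. Put $\Lambda=\log(e+\rho/B)$ and take $\Delta=\min\{1/4,\sqrt{(K-1)\Lambda/(64m)}\}$. Then $\kappa m\le\Lambda/2$, so
$$\min\{n,\rho\sqrt\Lambda\}\lesssim\Delta n\lesssim R+\sqrt{eB^2+B\rho}\lesssim R.$$
Together with Step 1 and $B\le R$, this proves the theorem. ∎

When $S_i\ge2$ the rounds with zero reward can be placed in an unused cell, which makes the rewards stationary.

## 5 Upper Bounds

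The strategy begins by exploring very little, and doubles its exploration whenever it has earned enough to pay for doing so. This outline is the phased aggression of Even-Dar et al. (2008). The difficulty is to earn a profit when the budget is far too small to learn in every context.

Each round will come with a *default action* $d_t$. Put $\theta_{t,j}=g_{t,j}-g_{t,d_t}$. Call $\theta_{t,I_t}$ the learner's *profit* and $\theta_{t,f(x_t)}$ the *advantage* of a policy $f$. Regret is total advantage minus total profit.

To *test* arm $j$, toss a fair coin. On heads play $j$ and set $\xi=g_{t,j}$. On tails play $d_t$ and set $\xi=-g_{t,d_t}$. Then $|\xi|\le1$, and both $\xi$ and the profit of the round have mean $\delta_{t,j}=\theta_{t,j}/2$.

The basic component is a *scout*, which handles at most $h$ visits to one cell. Its parameters are an integer $h\ge K$ and a rate $\lambda\in(0,1]$. Define
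$$V=\sqrt{Kh},\qquad\varepsilon=K/V\le1,\qquad U=64V,$$
$$\phi(z)=\frac1{2K}\Big(1-\frac{z_+}U\Big)^{-2},\qquad\psi(z)=\phi(z)-\frac1{2K}\qquad(z<U).$$

> **Algorithm 1: Scout**
>
> Start with $y_j=z_j=0$ for all $j$, and $Y=0$. Arm $j$ is *open* when $y_j>0$. At each visit:
>
> 1. Draw $J$, equal to $0$ with probability $1/2$ and to each arm with probability $1/(2K)$. Toss a *launch coin* that lands heads with probability $\lambda$.
> 2. Suppose $J=j\ge1$. If $j$ is open or the launch coin is heads, test $j$ and set $y_j\leftarrow(y_j+\xi-\varepsilon)_+$. Otherwise play the default.
> 3. Suppose $J=0$.
>    - Test at most one open arm, choosing $j$ with probability $p_j=\phi(z_j)$. If none is chosen, play the default.
>    - For open $j$ let $\hat\delta_j=\xi\,\mathbf 1\{j\text{ tested}\}/p_j$ and $\tilde z_j=z_j+\hat\delta_j-\varepsilon$. For other $j$ let $\tilde z_j=z_j$.
>    - Let $\nu\ge0$ be minimal with $\sum_j\psi(\tilde z_j-\nu)\le1/2$. Set $z_j\leftarrow(\tilde z_j-\nu)_+$ for all $j$, and $Y\leftarrow Y+\nu$.

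Step 2 opens arms rarely, and keeps them open only while they pay for themselves. Step 3 chooses among the open arms using the polynomial potential of Audibert and Bubeck (2009). Its accumulated normalisation $Y$ will certify profit.

The scout is well defined. It maintains $\sum_j\psi(z_j)\le1/2$, so $\sum_jp_j\le1$. Moreover, with $\beta_j=1-z_j/U\in(0,1]$,
$$\hat\delta_j\le1/p_j=2K\beta_j^2\le U\beta_j/2,\tag{5}$$
so $\tilde z_j<U$.

**Attempts.** An attempt on a partition with $S$ cells has parameters $h\ge K$, a stake $a>0$ and a target $W>0$. It lasts at most $H=Sh$ rounds. Each cell is handled by an independent scout with $\lambda=\min\{1,a/H\}$, which is replaced by a fresh one after $h$ visits. At most $2S$ scouts are used. The attempt *succeeds*, and stops, as soon as the sum of $Y$ over all its scouts reaches $W$.

**Campaigns.** A campaign has a budget $b>0$ and $L\ge1$ levels. If $n<SKL$ it always plays the default and never finishes. Otherwise put
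$$h_0=\Big\lceil\frac n{SL}\Big\rceil,\qquad H_r=4^rSh_0,\qquad\gamma_r=\max\Big\{2^{-r},\sqrt{\frac{H_r}{4n}}\Big\},\qquad w_k=\frac{2^kb}8.$$
At level $k=0,\dots,L-1$ it makes attempts $r=0,1,\dots$ with
$$h=4^rh_0,\qquad a=\gamma_rw_k,\qquad W=32w_k.$$
The first success completes the level. The campaign *finishes* when all $L$ levels are complete.

> **Algorithm 2: The full strategy**
>
> Let $b=B/M$ and $\rho_i=\sqrt{S_iKn}$. Let $L_i$ be the least positive integer with $2^{L_i}b\ge10\rho_i$. Create a campaign on each $\mathcal P_i$ with parameters $b,L_i$. Set the *leader* to $\ell=0$. In round $t$:
>
> 1. If $\ell=0$, let $d_t=1$. Otherwise draw $d_t$ from the copy of Tsallis-INF in the cell of $\mathcal P_\ell$ containing $x_t$.
> 2. Independently draw $Z_t$, equal to $0$ with probability $1/2$ and to each of $1,\dots,M$ with probability $1/(2M)$.
> 3. If $Z_t>\ell$, give the round to campaign $Z_t$ with default $d_t$. Otherwise play $d_t$. Update the copy of Tsallis-INF only if $Z_t=0$.
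> 4. If campaign $i$ has just finished, set $\ell=i$ and start fresh copies of Tsallis-INF on the cells of $\mathcal P_i$.

**Theorem 3.** *Algorithm 2 satisfies $R_0^\pi\le B$ and $R_i^\pi\lesssim M^2F_{S_i}(B)$ for all $i\ge1$.*

The proof needs four lemmas. In each of them the contexts, rewards and defaults form a fixed sequence of length at most $n$, and everything stops when that sequence ends. The first lemma shows that $Y$ is backed by real profit.

**Lemma 4.** *Stop a scout at any stopping time, which may depend on the past in all cells. If it has handled $T$ visits, then its expected total profit is at least $\mathbb E[Y/2-2\lambda T]$.*

*Proof.* Let $\Psi(z)=\int_0^z\psi$, which vanishes for $z\le0$, and let $\Phi=Y/2+\sum_j\Psi(z_j)$. Condition on the past before a visit, drop the time index, and put
$$Q=\frac1{2K}\sum_{j\text{ open}}(\delta_j-\varepsilon).$$

Suppose $J=0$ and $j$ is open. By (5), $\psi'\le8/(KU\beta_j^3)$ almost everywhere between $z_j$ and $\tilde z_j$. Also $\mathbb E(\hat\delta_j-\varepsilon)^2\le2/p_j+2\le8K\beta_j^2$. Taylor's theorem gives
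$$\mathbb E\Psi(\tilde z_j)-\Psi(z_j)\le\psi(z_j)(\delta_j-\varepsilon)+\frac{32}{U\beta_j}\le p_j\delta_j-\frac{\delta_j-\varepsilon}{2K},$$
where the last step uses $32/(U\beta_j)\le1/(2V\beta_j^2)=\varepsilon p_j$. By the minimality of $\nu$,
$$\sum_j\big(\Psi(\tilde z_j)-\Psi(\tilde z_j-\nu)\big)=\int_0^\nu\sum_j\psi(\tilde z_j-s)\,ds\ge\frac\nu2.$$
So, given $J=0$, the expected profit $\sum_{j\text{ open}}p_j\delta_j$ is at least $Q$ plus the expected increase of $\Phi$.

Step 2 does not change $\Phi$. Its tests of open arms contribute at least $Q$ to the expected profit of the visit. Call a test of a closed arm a *launch*. A launch occurs with probability at most $\lambda/2$ and has expected profit at least $-1/2$. Altogether,
$$\mathbb E[\text{profit}]\ge\mathbb E[\text{increase of }\Phi]+\tfrac32Q-\tfrac14\lambda.\tag{6}$$

Now $Q$ is the conditional mean of $(\xi-\varepsilon)\mathbf 1\{\text{step 2 tests an open arm}\}$. After a launch $y_j\le1-\varepsilon$, and the update that closes the arm leaves at least $-1-\varepsilon$ before truncation. Hence these variables sum to at least $-2$ over each period in which an arm is open, including an unfinished period. It follows that
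$$\mathbb E\sum Q\ge-2\,\mathbb E[\text{number of launches}]\ge-\lambda\,\mathbb ET.$$
Sum (6) up to the stopping time. Since $\Phi$ starts at zero and is at least $Y/2$, the result follows. ∎

The next lemma is the main step. An arm with a large total advantage offers many moments at which a launch would keep it open to the end, however its rewards are arranged. The count of these moments is the classical one behind the ballot theorem (see Takács, 1967).

**Lemma 5.** *Run a scout for a fixed number $m\le h$ of visits, and let $G$ be the total advantage of any fixed arm over them. For $W>0$ and $D=(V+W)(1+\varepsilon/\lambda)$,*
$$\mathbb Ee^{-Y/W}\le\exp\Big(-\frac{G-1026V}{6144D}\Big).$$

*Proof.* Call the arm $j$ and number the visits $1,\dots,m$. Put
$$\Gamma_u=\frac12\sum_{v\le u}(\delta_{v,j}-\varepsilon),\qquad\Gamma=\Gamma_m\ge\frac G4-\frac V2.$$
If $\Gamma<256V$, then $G<1026V$ and there is nothing to prove. So assume $\Gamma\ge256V$, and let $q=e^{-\Gamma/(48V)}$.

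Draw in advance every $J_v$, every launch coin and every fair coin for step 2. Step 3 uses separate randomness. Let $\xi_v$ be the outcome that a step 2 test of $j$ would give at visit $v$, whether or not the test takes place. Define
$$X_u=\sum_{v\le u}\mathbf 1\{J_v=j\}(\xi_v-\varepsilon),\qquad A_u=\sum_{v\le u}\mathbf 1\{J_v=0\}(\delta_{v,j}-\varepsilon).$$
I reveal the randomness in three stages.

*The variables $J_v$ and $\xi_v$.* Both $KX_u-\Gamma_u$ and $A_u-\Gamma_u$ satisfy the conditions of (2). With probability at least $1-6q$,
$$|KX_u-\Gamma_u|\le\Gamma/16\quad\text{and}\quad|A_u-\Gamma_u|\le\Gamma/16\qquad\text{for all }u\le m.\tag{7}$$
Assume this holds. For each integer $r\in[0,\Gamma/(4K)]$ let $u_r$ be the last $u\in\{0,\dots,m\}$ with $X_u\le r$. Then $u_r<m$, and $X_v>X_{u_r}$ for all $v>u_r$. In particular $J_{u_r+1}=j$. The times $u_r$ are distinct because the increments of $X$ are at most 1, so there are at least $\Gamma/(4K)$ of them. By (7), $\Gamma_{u_r}\le5\Gamma/16$, and so
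$$A_m-A_{u_r}\ge9\Gamma/16.$$

*The launch coins.* With conditional probability at least $1-e^{-\lambda\Gamma/(4K)}$, the launch coin is heads at one of the visits $u_r+1$. Let $u+1$ be the first such visit. By induction, $y_j\ge X_v-X_u>0$ after each visit $v>u$. Thus $j$ is open at every later execution of step 3.

*The randomness of step 3.* The first two stages determine $u$ and the open arms at every visit. Conditionally on them, the errors $\hat\delta_{v,j}-\delta_{v,j}$ for $v>u$ with $J_v=0$ are martingale differences satisfying the conditions of (2). With probability at least $1-3q$ their sum is at least $-\Gamma/16$. Each such visit changes $z_j$ by at least $\hat\delta_{v,j}-\varepsilon-\nu$, and $z_j$ stays in $[0,U)$. Therefore
$$Y\ge A_m-A_u-\Gamma/16-U\ge\Gamma/4.$$

Since $\Gamma\ge256V$, we have $(1-6q)(1-3q)\ge1-9q\ge1-e^{-\Gamma/(96V)}$. Combining the three stages gives
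$$1-\mathbb Ee^{-Y/W}\ge\prod_{s=1}^3(1-e^{-a_s}),\qquad a_1=\frac\Gamma{96V},\quad a_2=\frac{\lambda\Gamma}{4K},\quad a_3=\frac\Gamma{4W}.$$
As $a_1\ge1$, two applications of (3) yield
$$\mathbb Ee^{-Y/W}\le\exp\big(-\min\{a_1,a_2,a_3,a_2a_3\}/16\big).$$
Each of these four numbers is at least $\Gamma/(96D)$. For the last, use $a_2a_3\ge16\lambda\Gamma/(\varepsilon W)$. Substituting $\Gamma\ge(G-2V)/4$ completes the proof. ∎

This exponent is linear in $G$. It therefore does not matter whether a policy's advantage is concentrated in one cell or spread over all of them, which is why no factor $S$ multiplies the last term in the next lemma.

**Lemma 6.** *An attempt has expected profit at least $\frac W2\mathbb P\{\text{success}\}-2a$. For any policy $f$ that is constant on the cells, its expected advantage during the attempt is*
$$\lesssim\sqrt{SKH}\Big(1+\frac Wa\Big)+W+\frac{KH}a.$$

*Proof.* The first claim follows by summing Lemma 4 over the scouts and using $\lambda H\le a$.

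For the second, let $\tau$ be the length of the attempt and $G_t$ the advantage of $f$ over the first $t$ rounds. Note that $G_t$ is deterministic. Imagine that the scouts continue after a success. They are then independent, because the visits of each are fixed in advance. If $\tau>t$, then $\sum Y<W$ after round $t$. Markov's inequality and Lemma 5 give
$$\mathbb P\{\tau>t\}\le e\cdot\exp\Big(-\frac{G_t-2052SV}{6144D}\Big).$$
For $x>0$ let $t(x)$ be the first time at which $G_t\ge x$. The increments of $G_t$ are at most 1, so $G_\tau\ge x+1$ implies that $t(x)$ exists and $\tau>t(x)$. Integrating over $x$ gives
$$\mathbb EG_\tau\le1+2052SV+6144eD.$$
Finally, $SV=\sqrt{SKH}$ and $SV^2=KH$, while $1/\lambda\le1+H/a$ implies $D\le(V+W)(2+SV/a)$. ∎

**Lemma 7.** *A campaign has expected profit at least $2^Lb\,\mathbb P\{\text{it finishes}\}-b$. For any policy $f$ that is constant on the cells, its expected advantage during the campaign is*
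$$\lesssim\sqrt{SKnL}+2^Lb\sqrt L+\frac{Kn}b.$$

*Proof.* Both claims are immediate if $n<SKL$. Otherwise $n/L\le H_0\le2n/L$. An attempt with $r\ge1$ starts only after one of length $H_r/4$ has run in full. Consequently:

- Every attempt that starts has $H_r\le4n$.
- Each level has at most $2+\log_4L\le2\sqrt L$ attempts. Over these, $\sum\sqrt{H_r}\le4\sqrt n$ and $\sum\gamma_r\le4$.
- The sum of $H_r$ over all attempts at all levels is at most $LH_0+4n\le6n$.

Apply Lemma 6 conditionally on the past at the start of each attempt. Let $q_k$ be the probability that at least $k$ levels are completed. The expected profit at level $k$ is at least
$$16w_kq_{k+1}-8w_kq_k=2^{k+1}bq_{k+1}-2^kbq_k.$$
The sum over $k$ telescopes, which proves the first claim.

For the second claim, use the two bounds $1/\gamma_r\le2^r\le\sqrt{H_rL/n}$ and $1/\gamma_r\le2\sqrt{n/H_r}$. They show that attempt $r$ at level $k$ has conditional expected advantage
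$$\lesssim H_r\sqrt{\frac{SKL}n}+w_k+\frac{K\sqrt{nH_r}}{w_k}.$$
Sum over the attempts using the three facts above, together with $\sum_kw_k\le2^Lb/8$ and $\sum_k1/w_k\le16/b$. ∎

*Proof of Theorem 3.* Let $E_j$ be the event that campaign $j$ finishes, and let $\ell_t$ be the leader at the start of round $t$. Fix $i\ge0$ and $f\in\Pi_i$, and abbreviate $\theta_t=\theta_{t,f(x_t)}$.

*Profit.* Condition on all randomness except the coins of campaign $j$. Until it finishes, this campaign has no effect on the leader or on the other campaigns. The rounds it receives, including their defaults, are therefore an initial segment of the fixed sequence it would receive if it never finished. So Lemma 7 applies to it. Rounds given to no campaign have zero profit, and hence
$$\mathbb E\sum_t\theta_{t,I_t}\ge\sum_{j=1}^M10\rho_j\,\mathbb P(E_j)-B.\tag{8}$$

*Advantage once $\ell_t\ge i$.* Let $j\ge\max\{i,1\}$, so that $f\in\Pi_j$. Condition on the history up to the moment when $j$ becomes leader, and on all the $Z_t$. The copies of Tsallis-INF then play on a fixed set of rounds, namely the later ones with $Z_t=0$. Treat all their rewards as zero once $j$ is replaced. The replacement time depends only on their past and on independent randomness, so this is a legitimate adaptive adversary. By (1),
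$$\mathbb E\sum_t\mathbf 1\{\ell_t=j,\,Z_t=0\}\,\theta_t\le5\rho_j\,\mathbb P(E_j).$$
Since $Z_t$ is independent of $(\ell_t,d_t)$,
$$\mathbb E\sum_t\mathbf 1\{\ell_t=j\}\,\theta_t\le10\rho_j\,\mathbb P(E_j).\tag{9}$$
If $i=0$, then $\theta_t=0$ whenever $\ell_t=0$. Summing (9) over $j$ and subtracting (8) proves $R_0^\pi\le B$.

*Advantage while $\ell_t<i$.* For $i\ge1$ the same subtraction bounds the regret against $f$ by
$$B+\mathbb E\sum_t\mathbf 1\{\ell_t<i\}\,\theta_t=B+2M\,\mathbb E\sum_t\mathbf 1\{\ell_t<i,\,Z_t=i\}\,\theta_t.$$
The last sum is exactly the advantage of $f$ during campaign $i$. By the minimality of $L_i$,
$$2^{L_i}b\sqrt{L_i}\le2b+20\rho_i\sqrt{L_i},\qquad L_i\lesssim\log(eM)\log(e+\rho_i/B).$$
Lemma 7 now gives
$$R_i^\pi\lesssim B+M\rho_i\sqrt{\log(eM)\log(e+\rho_i/B)}+\frac{M^2Kn}B.$$
Combining this with $R_i^\pi\le n$ completes the proof. ∎

## 6 Discussion

Lattimore's price $Kn/B$ is unavoidable for one bandit, but it does not accumulate over many. Beyond that single payment, favouritism multiplies the minimax regret only by the square root of a logarithm, which counts the doublings needed before the learner can afford to explore everywhere. For a fixed number of partitions, the entire frontier is determined by the regret against the favoured arm.

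Some questions remain. I do not know whether the factor $M^2$ can be replaced by a constant, and I have not tried to optimise the numerical constants, which are large. The logarithmic lower bound uses the adversary's freedom to withdraw future profit. If both contexts and rewards are i.i.d., a learner might safely borrow against that profit, and the results here leave open whether the logarithm is then needed.

## References

- J.-Y. Audibert and S. Bubeck. Minimax policies for adversarial and stochastic bandits. *COLT*, 2009.
- P. Auer, N. Cesa-Bianchi, Y. Freund and R. Schapire. The nonstochastic multiarmed bandit problem. *SIAM Journal on Computing*, 2002.
- A. Cutkosky, C. Dann, A. Das and Q. Zhang. Leveraging initial hints for free in stochastic linear bandits. arXiv:2203.04274, 2022.
- E. Even-Dar, M. Kearns, Y. Mansour and J. Wortman. Regret to the best vs. regret to the average. *Machine Learning*, 2008.
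- D. Foster, A. Krishnamurthy and H. Luo. Open problem: Model selection for contextual bandits. *COLT*, 2020.
- Y. Gur, A. Momeni and S. Wager. Smoothness-adaptive contextual bandits. *Operations Research*, 2022.
- W. Koolen. The Pareto regret frontier. *NIPS*, 2013.
- T. Lattimore. The Pareto regret frontier for bandits. *NIPS*, 2015. arXiv:1511.00048.
- T. Marinov and J. Zimmert. The Pareto frontier of model selection for general contextual bandits. *NeurIPS*, 2021. arXiv:2110.13282.
- A. Müller, J. Schneider, S. Skoulakis, L. Viano and V. Cevher. Best of both worlds: Regret minimization versus minimax play. *ICML*, 2025.
- J. Qian and C.-Y. Wei. Achieving optimal static and dynamic regret simultaneously in bandits with deterministic losses. arXiv:2602.07418, 2026.
- L. Takács. *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.
- Y. Wu, R. Shariff, T. Lattimore and C. Szepesvári. Conservative bandits. *ICML*, 2016.
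- J. Zimmert and Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. *JMLR*, 2021.
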